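# Averaging self-adaptive steps on inconsistent split feasibility problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the relaxed inertial method of Alakoya, Mewomo and Gibali on split feasibility problems with multiple output sets, without assuming that a solution exists. Let the linear operators be surjective with condition numbers at most $\kappa$, and let $\lambda$ bound the relaxation parameters. The method forgets its initial data, for all closed convex output sets and all varying weights, if and only if $\lambda\le\Lambda(\kappa)$. Here $\Lambda(\kappa)=2/\kappa^2$ for $\kappa\le\sqrt3$, and $\Lambda(\kappa)=1-(\kappa-1/\kappa)^2/4$ otherwise. For fixed weights, $\kappa\le1+\sqrt2$ and a constant relaxation $\lambda<\max\{\Lambda(\kappa),\kappa^{-2}\}$, the method converges strongly to its equilibrium of minimum norm, provided an equilibrium exists. This includes $\kappa=1+\sqrt2$, where the individual steps need not be nonexpansive for any $\lambda>0$. For every larger $\kappa$, averaged steps for linear equations approximate, up to a positive factor, any continuous vector field on a ball of an invariant hyperplane. Applications to convex minimization and to other step size rules are given.

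*2020 Mathematics Subject Classification.* 47J25, 47H05, 65J15, 90C25.

*Key words and phrases.* Multiple output sets. Inconsistent problems. Self-adaptive step sizes. Condition number. Strong convergence.

## 1. INTRODUCTION

The *split feasibility problem*, introduced by Censor and Elfving [6], imposes convex constraints on an unknown point and on its linear image. With multiple output sets it reads
$$\text{find } x\in\Omega:=\{x\in H: A_ix\in Q_i,\ i=1,\dots,m\}.\tag{1.1}$$
Here $H,H_i$ are real Hilbert spaces, the $A_i:H\to H_i$ are bounded linear operators, and the $Q_i\subset H_i$ are nonempty, closed and convex. When the $Q_i$ come from separate measurements, each constraint may be solvable although $\Omega$ is empty. Classical simultaneous projection methods tolerate this: they converge to least-squares solutions under mild assumptions (see Combettes [8] and the survey [7]).

To avoid computing $\|A_i\|$, many methods use the *self-adaptive step* of López et al. [11], a form of Polyak's step [15]. It subtracts from $x$ a multiple of
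$$D_i(x)=\frac{\|r_i(x)\|^2}{\|A_i^*r_i(x)\|^2}A_i^*r_i(x),\qquad r_i(x)=A_ix-P_{Q_i}A_ix,\tag{1.2}$$
with $D_i(x)=0$ when $r_i(x)=0$. Reich et al. [16] take a step of this kind for the largest residual. Alakoya, Mewomo and Gibali [1] remove the maximization by averaging all the steps. Their Algorithm 3.2 is stated for multivalued demicontractive mappings. For metric projections it takes the form
$$w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\qquad x_{n+1}=w_n-\lambda_n\sum_{i=1}^m\omega_{n,i}D_i(w_n).\tag{1.3}$$
They prove that $x_n\to P_\Omega(0)$ for all initial data, provided $\Omega\ne\emptyset$.

The iteration (1.3) resembles a classical simultaneous method. However, each term has its own state-dependent step size, so the average is generally not a gradient. The known strong quasi-nonexpansiveness of the steps (Cegielski, Reich and Zalas [5]) compares the iterates with common solutions, and there may be none.

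Several earlier works bear on this situation. Bauschke et al. [2] study nonexpansiveness of subgradient projectors, with a criterion on the real line and examples in the plane. They also record that the projector of a quadratic form, a special case of $I-D_i$, need not be uniformly continuous in infinite dimensions. Butnariu et al. [4] treat possibly inconsistent Euclidean problems using specially controlled relaxations. Orvieto et al. [14] show that stochastic Polyak steps are biased when there is no common minimizer. Orabona and D'Orazio [13] obtain instability and cycles when the target value of a Polyak step is unattainable. In our setting every individual target is attainable, and we ask:

*When the outputs are incompatible, does the averaged method still forget its initial data? Does it converge, and to what?*

We answer these questions for surjective operators, in terms of a bound $\kappa$ on their condition numbers.

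1. For varying weights, we find the exact set of pairs $(\kappa,\lambda)$ for which any two runs always merge (Theorem 4.2).
2. For fixed weights and $\kappa\le1+\sqrt2$, we prove strong convergence whenever an equilibrium exists, for an explicit range of constant relaxations (Theorem 4.7). For $\kappa>\sqrt5$ this range extends beyond that of nonexpansiveness.
3. For every $\kappa>1+\sqrt2$, we prove an approximation theorem for arbitrary vector fields (Theorem 4.10). It yields one problem in $\mathbb R^3$ on which the method fails to converge, on an open set of initial data, for every constant relaxation in $(0,1]$.

Section 2 collects the tools and Section 3 specifies the method. Section 4 contains the analysis, Section 5 the applications, and Section 6 two examples. Section 7 concludes the paper.

## 2. PRELIMINARIES

**Definition 2.1.** A mapping $T:H\to H$ is *nonexpansive* if it is $1$-Lipschitz, and *monotone* if $\langle Tx-Tz,x-z\rangle\ge0$ for all $x,z$.

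**Definition 2.2.** A *constraint* is a pair $(A,Q)$, where $A:H\to H'\neq\{0\}$ is a bounded linear surjection and $Q\subset H'$ is nonempty, closed and convex. Its *residual* $r$ and *displacement* $D$ are defined as in (1.2). Its *condition number* is
$$\kappa(A)=\|A\|/\sigma(A),\qquad \sigma(A)=\inf_{\|u\|=1}\|A^*u\|>0.$$

An operator whose range is closed and contains $Q$ is covered by taking $H'$ to be that range. Replacing $(A,Q)$ by $(tA,tQ)$, $t>0$, does not change $D$. In proofs we therefore assume $\sigma(A)=1$. Then $B=AA^*$ satisfies $I\le B\le\kappa(A)^2I$. Put
$$\rho(r)=\frac{\langle Br,r\rangle}{\|r\|^2},\qquad g(r)=\frac r{\rho(r)},\qquad g(0)=0,$$
so that $D(x)=A^*g(r(x))$. The inverse of $g$ is $f(r)=\rho(r)r$, with $f(0)=0$. For $u=r/\|r\|$ and $\rho=\rho(r)$,
$$f'(r)y=\rho y+2\langle Bu-\rho u,y\rangle u,\qquad g'(r)y=\frac y\rho-\frac{2\langle Bu-\rho u,y\rangle}{\rho^2}u.\tag{2.1}$$
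In particular, $f$, $g$ and $D$ are Lipschitz continuous.

**Lemma 2.3.** *For every constraint and all $x,z\in H$,*
$$\langle Dx-Dz,x-z\rangle\ge\langle g(r(x))-g(r(z)),\,r(x)-r(z)\rangle.$$

*Proof.* The difference of the two sides is $\langle g(r(x))-g(r(z)),P_QAx-P_QAz\rangle$. It is nonnegative because $g(r(x))$ is an outer normal to $Q$ at $P_QAx$, and likewise for $z$. □

For $A=\operatorname{diag}(1,\kappa)$ and $Q=\{0\}$, denote the displacement by $\Phi$:
$$\Phi(x)=\gamma(x)A^2x,\qquad\gamma(x)=\frac{x_1^2+\kappa^2x_2^2}{x_1^2+\kappa^4x_2^2}.\tag{2.2}$$
It is odd, positively homogeneous, injective and smooth off the origin. Also, $\langle\Phi(x),x\rangle>0$ for $x\neq0$.

A *copy* of a map $\Psi:\mathbb R^2\to\mathbb R^2$ in $\mathbb R^n$ is a map $x\mapsto O^*\Psi(Ox-c)$, where $c\in\mathbb R^2$ and $O:\mathbb R^n\to\mathbb R^2$ is linear with $OO^*=I$. A copy of $\Phi$ is the displacement of $(AO,\{Ac\})$, and $\kappa(AO)=\kappa$.

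**Lemma 2.4.** *If $\kappa>1$, then $\Phi'(x)$ is symmetric exactly when $x\ne0$ lies on a coordinate axis. Both $\operatorname{div}\Phi$ and $\operatorname{curl}\Phi$ are bounded and nonconstant.*

*Proof.* We have $\Phi'=\gamma A^2+(A^2x)(\nabla\gamma)^{\mathsf T}$. On the axes $\nabla\gamma=0$. Elsewhere $\nabla\gamma$ is nonzero and orthogonal to $x$, so it is not parallel to $A^2x$. Finally, $\operatorname{tr}\Phi'$ equals $1+\kappa^2$ at $e_1$ and $1+\kappa^{-2}$ at $e_2$. □

**Lemma 2.5** ([17]). *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

**Lemma 2.6** ([10, Section 7.1]). *The Fourier transform of a homogeneous distribution that is smooth off the origin is again homogeneous and smooth off the origin.*

## 3. MAIN RESULTS

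Let $(A_i,Q_i)$, $i=1,\dots,m$, be constraints. The set $\Omega$ may be empty.

**Assumption A.**

- (A1) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\epsilon_n>0$, $\epsilon_n/\alpha_n\to0$ and $\theta>0$.
- (A2) $\lambda_n>0$, $\omega_{n,i}>0$ and $\sum_i\omega_{n,i}=1$.

This assumption is in force throughout. The method under study is the following.

**Algorithm 3.1.**

**Step 0.** Take $x_0,x_1\in H$ and put $n=1$.

**Step 1.** Take $\theta_n\in[0,\hat\theta_n]$, where $\hat\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ and $\epsilon_n/0=\infty$.

**Step 2.** Put $w_n=(1-\alpha_n)(x_n+\theta_n(x_n-x_{n-1}))$.

**Step 3.** Put $x_{n+1}=w_n-\lambda_n\sum_i\omega_{n,i}D_i(w_n)$, increase $n$ by one, and go to Step 1.

Our results involve the continuous decreasing function
$$\Lambda(\kappa)=\begin{cases}2/\kappa^2,&1\le\kappa\le\sqrt3,\\[2pt]1-\frac14(\kappa-1/\kappa)^2,&\kappa\ge\sqrt3,\end{cases}$$
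which vanishes at $\kappa=1+\sqrt2$. We also put $\widehat\Lambda(\kappa)=\max\{\Lambda(\kappa),\kappa^{-2}\}$. For fixed weights $\omega_{n,i}=\omega_i$, write
$$F=\sum_i\omega_iD_i,\qquad Z=\{x:F(x)=0\},$$
and call the points of $Z$ *equilibria*.

**Remark 3.2.** The following observations connect this setting with [1].

- Algorithm 3.2 of [1], applied to projections, is Algorithm 3.1 with the pairs $(i,j)$ as indices and $\lambda_n\omega_{n,(i,j)}=(1-\xi_n)\delta_{n,i}\beta^j_{n,i}(\phi^j_{n,i}+\phi^j_i)$. The assumptions of [1] give $\limsup\lambda_n<1$ and allow every constant value in $(0,1)$.
- In [1] one operator is the identity. Our examples take that form after adding the vacuous constraint $(I,H)$, whose displacement is zero, with a small weight and rescaling $\lambda_n$.
- An equilibrium $z$ minimizes $\sum_i\omega_i\gamma_i\,d(A_ix,Q_i)^2$, where $\gamma_i$ is the step size in (1.2) at $z$, or $1$ if $r_i(z)=0$. Hence no violation can be reduced at $z$ without increasing another. Unlike a least-squares solution with prescribed weights, $Z$ is unaffected by rescaling the individual output spaces.

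**Remark 3.3.** By Steps 1 and 2,
$$w_n=(1-\alpha_n)x_n+\alpha_nh_n,\qquad\|h_n\|\le\epsilon_n/\alpha_n\to0.\tag{3.1}$$

## 4. CONVERGENCE ANALYSIS

### 4.1. Varying weights

We begin with a sharp inequality for a single step.

**Lemma 4.1.** *A constraint with $\kappa(A)\le\kappa$ satisfies*
$$\langle Dx-Dz,x-z\rangle\ge\tfrac12\Lambda(\kappa)\|Dx-Dz\|^2\qquad(x,z\in H).\tag{4.1}$$
*Hence $I-\lambda D$ is nonexpansive for $0<\lambda\le\Lambda(\kappa)$. If $\lambda>\max\{0,\Lambda(\kappa)\}$, then $\|I-\lambda\Phi'(c)\|>1$ for some $c\ne0$.*

*Proof.* Put $\mu=\Lambda(\kappa)/2\le1$. We claim that
$$\langle f'(v)y,y\rangle\ge\mu\langle By,y\rangle\qquad(v\ne0).\tag{4.2}$$
Let $u=v/\|v\|$ and $\rho=\rho(v)$, and write $y=tu+y'$ with $y'\perp u$. By (2.1),
$$\langle f'(v)y,y\rangle=\langle By,y\rangle-\big(\langle By',y'\rangle-\rho\|y'\|^2\big).$$
The case $y'=0$ is clear, so let $\|y'\|=1$. The compression of $B$ to $\operatorname{span}\{u,y'\}$ has eigenvalues $\beta$ and $k\beta$, where $1\le k\le\kappa^2$. Its determinant and trace give
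$$\min_t\langle By,y\rangle=k\beta^2/\rho,\qquad\langle By',y'\rangle=(1+k)\beta-\rho.$$
With $\tau=\rho/\beta\in[1,k]$, inequality (4.2) therefore holds for all $t$ if and only if
$$1-\mu\ge\tau(1+k-2\tau)/k.$$
The maximum of the right side over $\tau\in[1,k]$ is $1-1/k$ for $k\le3$, and $(1+k)^2/(8k)$ for $k\ge3$. In both cases it equals $1-\Lambda(\sqrt k)/2$. Since $\Lambda$ decreases, (4.2) follows.

Now take $y=g(r(x))-g(r(z))$ and integrate (4.2) along the segment joining these two vectors. This gives $\langle r(x)-r(z),y\rangle\ge\mu\|A^*y\|^2$, and Lemma 2.3 yields (4.1). Nonexpansiveness follows by expanding the square.

For $A=\operatorname{diag}(1,\kappa)$ we have $k=\kappa^2$, and every $\tau\in[1,k]$ occurs. Thus equality holds in (4.2) for some nonzero $v,y$. Put $c=A^{-1}f(v)$ and $h=A^{-1}f'(v)y$. Then $\Phi'(c)h=Ay$, and
$$\|h-\lambda\Phi'(c)h\|^2=\|h\|^2+\lambda(\lambda-\Lambda(\kappa))\|Ay\|^2.\qquad\square$$

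On an inconsistent problem, varying weights can prevent convergence even of ordinary averaged projections. The part of [1, Theorem 4.3] that can survive is independence of the initial data. The next theorem determines exactly when it does.

**Theorem 4.2.** *Let $\kappa\ge1$ and $\lambda>0$.*

(i) *Suppose $\lambda\le\Lambda(\kappa)$, all $\kappa(A_i)\le\kappa$, and $\lambda_n\le\lambda$ for large $n$. Then any two runs of Algorithm 3.1, with possibly different initial data and choices of $\theta_n$, satisfy $\|x_n-x_n'\|\to0$.*

(ii) *Suppose $\lambda>\Lambda(\kappa)$. There are four constraints in $\mathbb R^2$, with one-point sets and condition number $\kappa$, and positive weights of period two, with the following property. For $\lambda_n=\lambda$, $\theta_n=0$ and any admissible $\{\alpha_n\}$, the run from $x_1=0$ stays at $0$, but only a meagre set of points $x_1$ gives runs tending to $0$.*

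*Proof.* (i) For large $n$, Step 3 applies a convex combination of nonexpansive maps. By (3.1),
$$\|x_{n+1}-x'_{n+1}\|\le(1-\alpha_n)\|x_n-x'_n\|+2\epsilon_n,$$
and Lemma 2.5 applies.

(ii) Choose $c\neq 0$ such that $J=\Phi'(c)$ satisfies $\|I-\lambda J\|>1$. If $\kappa>1$, a small change of $c$ also makes $J$ nonsymmetric, by Lemma 2.4. Let $S$ be the reflection in an eigenline of $J+J^{\mathsf T}$, so that $SJS=J^{\mathsf T}$.

With $A=\operatorname{diag}(1,\kappa)$, take the constraints
$$(A,\{Ac\}),\quad(A,\{-Ac\}),\quad(AS,\{Ac\}),\quad(AS,\{-Ac\}).$$
Use the weights $\frac12(1-\eta,1-\eta,\eta,\eta)$ for odd $n$, and $\frac12(\eta,\eta,1-\eta,1-\eta)$ for even $n$. The maps in Step 3 fix $0$. Their derivatives there are alternately $K$ and $K^{\mathsf T}$, where
$$K=I-\lambda\big((1-\eta)J+\eta J^{\mathsf T}\big).$$
Choose a small $\eta>0$ with $\|K\|>1$ and $\det K\ne0$. For $\kappa>1$ this is possible because $\det K$ is a nonconstant polynomial in $\eta$. For $\kappa=1$ we have $K=(1-\lambda)I$ with $\lambda>2$.

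In orthonormal coordinates, $K^{\mathsf T}K=\operatorname{diag}(p_1,p_2)$ with $p_1>1$ and $p_1\ge p_2>0$. Let $\mathcal K=\{h:|h_2|\le|h_1|\}$ if $p_2<p_1$, and $\mathcal K=\mathbb R^2$ otherwise. All matrices close enough to $K^{\mathsf T}K$ preserve $\mathcal K$, and their products expand its nonzero vectors exponentially.

For large odd $n$, the derivative of $x_n\mapsto x_{n+2}$ is that close to $K^{\mathsf T}K$ throughout a fixed small closed ball $\mathbb B$ about $0$. Let $N$ be large and odd. Two runs that remain in $\mathbb B$ from time $N$ on cannot then differ at time $N$ by a nonzero vector of $\mathcal K$. Hence the closed set $\Sigma_N$ of states $x_N$ whose forward orbits remain in $\mathbb B$ has empty interior.

Each map $x_n\mapsto x_{n+1}$ is continuous, is rational off a finite set, and has nonzero Jacobian determinant at $0$. It is therefore a local homeomorphism on a dense open set, so preimages of closed nowhere dense sets are closed and nowhere dense. A run tending to $0$ has $x_N\in\Sigma_N$ for some large odd $N$. The corresponding points $x_1$ form a meagre set. □

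Since $\Lambda(\sqrt2)=1$, Remark 3.2 gives the following consequence.

**Corollary 4.3.** *The method of [1] forgets its initial data for all parameters admitted there, and all constraints with condition numbers at most $\kappa$, if and only if $\kappa\le\sqrt2$.*

### 4.2. Fixed weights

Tikhonov shrinkage is known to induce strong convergence for nonexpansive maps [3]. At $\kappa=1+\sqrt2$, however, $I-\lambda\Phi$ is nonexpansive for no $\lambda>0$. We compensate by adding an integral term to the squared distance, in the manner of a Lur'e–Postnikov Lyapunov function.

**Lemma 4.4.** *Let $\kappa(A)\le1+\sqrt2$ and $z\in H$.*

(i) *$\langle Dx-Dz,x-z\rangle\ge(\|Dx\|-\|Dz\|)^2$ for all $x$.*

(ii) *If $\langle Dx_k-Dz,x_k-z\rangle\to0$, then $r(x_k)\to r(z)$.*

*Proof.* Let $\kappa=\kappa(A)$, $\|u\|=1$ and $\rho=\rho(u)$. As in the proof of the Kantorovich inequality, $(B-I)(\kappa^2I-B)\ge0$ gives
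$$\|Bu\|^2\le(1+\kappa^2)\rho-\kappa^2\le\tfrac14(\kappa+1/\kappa)^2\rho^2.$$
Thus $\|Bu-\rho u\|\le\frac12(\kappa-1/\kappa)\rho\le\rho$. It follows that $\frac12\log\rho$ is $1$-Lipschitz along great circles of the unit sphere.

If $r(x)$ or $r(z)$ vanishes, (i) is immediate from Lemma 2.3. Otherwise let $\psi\in[0,\pi]$ be their angle. Put $d=\|r(x)\|$ and $s=\rho(r(x))^{-1/2}\in[1/\kappa,1]$, and define $d_*,s_*$ similarly for $z$. Then $\|Dx\|=sd$ and $|\log(s/s_*)|\le\psi$. The latter inequality says that $2ss_*\ge(s^2+s_*^2)\operatorname{sech}\psi$. By Lemma 2.3,
$$\begin{aligned}\langle Dx-Dz,x-z\rangle&\ge s^2d^2+s_*^2d_*^2-(s^2+s_*^2)dd_*\cos\psi\\&\ge(sd-s_*d_*)^2+dd_*(s^2+s_*^2)(\operatorname{sech}\psi-\cos\psi).\end{aligned}\tag{4.3}$$
We have $\operatorname{sech}\psi>\cos\psi$ on $(0,\pi]$, since $\log(\cos\psi\cosh\psi)$ has derivative $\tanh\psi-\tan\psi<0$ on $(0,\pi/2)$. This proves (i).

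If $r(z)=0$, then (ii) follows from (i) and $\|Dx\|\ge\|r(x)\|/\kappa$. Otherwise $s_kd_k\to s_*d_*>0$, and (4.3) forces $\psi_k\to0$. Hence $s_k\to s_*$ and $d_k\to d_*$, which proves (ii). □

**Lemma 4.5.** *Let $\kappa=\kappa(A)\le1+\sqrt2$ and $z\in H$. There is a Lipschitz function $V:H\to\mathbb R$ with $V(z)=0$ such that*
$$V(x')-V(x)\le2\langle Dx-Dz,x'-z\rangle+\frac{\|x'-x\|^2}{\widehat\Lambda(\kappa)}\qquad(x,x'\in H).\tag{4.4}$$
*Moreover, if $r(x_k)\to r(z)$, $\langle Dz,x_k-z\rangle\to0$ and $x_k'-x_k\to0$, then*
$$V(x_k)\to0,\qquad V(x_k')-V(x_k)=o(\|x_k'-x_k\|).\tag{4.5}$$

*Proof.* If $\widehat\Lambda(\kappa)=\Lambda(\kappa)$, take $V=0$. Then (4.4) follows from (4.1) and Young's inequality.

Suppose that $\widehat\Lambda(\kappa)=\kappa^{-2}$. Put $c=\|Dz\|$, and define
$$p(t)=\max_{0\le s\le1}(2sc-s^2t)\quad(t\ge0),\qquad V(x)=2\int_{\|r(z)\|}^{\|r(x)\|}p(t)\,dt-2\langle Dz,x-z\rangle.$$
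The function $p$ is $1$-Lipschitz, with $0\le p\le2c$ and $tp(t)\le c^2$. Equality holds in the last inequality for $t\ge c$. In particular, $V$ is Lipschitz.

Let $r=r(x)$, $d=\|r\|$, $d'=\|r(x')\|$, $\delta=d'-d$ and $\Delta=A(x'-x)$. Put $s=\rho(r)^{-1/2}$, or $s=1$ if $r=0$. Since $p(d')\ge2sc-s^2d'$,
$$p(d')\delta\le c^2-d(2sc-s^2d')=(sd-c)^2+s^2d\delta.$$
Consequently,
$$2\int_d^{d'}p\le2p(d')\delta+\delta^2\le2(sd-c)^2+s^2(d'^2-d^2)+(1-s^2)\delta^2.$$
Now $d'\le\|r+\Delta\|$ and $|\delta|\le\|\Delta\|\le\kappa\|x'-x\|$. Together with Lemma 4.4(i), these bounds give
$$2\int_d^{d'}p\le2\langle Dx-Dz,x-z\rangle+2\langle Dx,x'-x\rangle+\kappa^2\|x'-x\|^2.$$
Subtracting $2\langle Dz,x'-x\rangle$ proves (4.4).

The first assertion of (4.5) is clear. If $c=0$, then $V=0$. If $c>0$, then wherever $r(x)\neq0$,
$$\nabla V(x)=2p(\|r(x)\|)\frac{A^*r(x)}{\|r(x)\|}-2Dz.$$
This is a continuous function of $r(x)$. It vanishes at $r(x)=r(z)$, because $c\le\|r(z)\|$ gives $p(\|r(z)\|)=c^2/\|r(z)\|$. The mean value theorem yields the second assertion. □

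**Lemma 4.6.** *Let all $\kappa(A_i)\le1+\sqrt2$, and let $z\in Z$. Then*
$$Z=\{x:A_ix-r_i(z)\in Q_i\ \text{for all }i\}.$$
*In particular, $Z$ is closed and convex. Moreover, $\langle D_iz,x-z\rangle=0$ for all $x\in Z$ and all $i$.*

*Proof.* If $x\in Z$, the nonnegative numbers $\langle D_ix-D_iz,x-z\rangle$ have weighted sum zero. Lemma 4.4(ii) gives $r_i(x)=r_i(z)$, so $x$ belongs to the displayed set.

Conversely, let $A_ix-r_i(z)\in Q_i$ for all $i$. The projection inequality at $A_iz$ gives $\langle r_i(z),A_i(x-z)\rangle\le0$, hence $\langle D_iz,x-z\rangle\le0$. Since $F(z)=0$, all these inequalities are equalities. Thus $r_i(z)$ is also an outer normal to $Q_i$ at $A_ix-r_i(z)$. Therefore $r_i(x)=r_i(z)$ and $F(x)=0$. □

**Theorem 4.7.** *Let the weights be fixed, let all $\kappa(A_i)\le1+\sqrt2$, and suppose $Z\ne\emptyset$. Assume $\sum|\lambda_{n+1}-\lambda_n|<\infty$ and $\lambda_n\to\lambda>0$, where*
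$$\lambda L<1,\qquad L=\sum_i\frac{\omega_i}{\widehat\Lambda(\kappa(A_i))}.$$
*Then every sequence generated by Algorithm 3.1 converges strongly to $P_Z(0)$.*

*Proof.* Let $z=P_Z(0)$ and $W=\sum_i\omega_iV_i$, with $V_i$ given by Lemma 4.5. Since $F(z)=0$,
$$W(x')-W(x)\le2\langle F(x),x'-z\rangle+L\|x'-x\|^2.\tag{4.6}$$
Taking $x'=z$ shows that $W(x)\ge-L\|x-z\|^2$. Discard finitely many indices so that $1/\lambda_n-L\ge\eta>0$, and put
$$E_n(x)=\lambda_n^{-1}\|x-z\|^2+W(x)\ge\eta\|x-z\|^2.$$
Step 3 gives
$$\|x_{n+1}-z\|^2=\|w_n-z\|^2-2\lambda_n\langle F(w_n),x_{n+1}-z\rangle-\|x_{n+1}-w_n\|^2.$$
Combining this with (4.6), we obtain
$$E_n(x_{n+1})\le E_n(w_n)-\eta\|x_{n+1}-w_n\|^2.\tag{4.7}$$

We first prove boundedness. Put $a_n=E_n(x_n)$ and $\tau_n=|\lambda_{n+1}^{-1}-\lambda_n^{-1}|$, so that $\sum\tau_n<\infty$. By (3.1), convexity of the squared norm and Lipschitz continuity of $W$, there are constants $C_1,C_2$ with
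$$E_n(w_n)\le(1-\alpha_n)a_n+\alpha_nC_1(1+\|x_n-z\|)\le(1-\alpha_n/2)a_n+\alpha_nC_2.$$
Hence $a_{n+1}\le(1+\tau_n/\eta)\max\{a_n,2C_2\}$. Thus $\{x_n\}$ and $\{w_n\}$ are bounded.

Put $t_n=\sum_{k\ge n}\tau_k\|x_{k+1}-z\|^2$, which tends to $0$, and let $\tilde a_n=a_n+t_n$. By (3.1),
$$\|w_n-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_n\langle h_n-z,w_n-z\rangle.$$
It follows from (4.7) that
$$\tilde a_{n+1}\le(1-\alpha_n)\tilde a_n+\alpha_nb_n-\eta\lambda_n^2\|F(w_n)\|^2,\tag{4.8}$$
where
$$b_n=\frac2{\lambda_n}\langle h_n-z,w_n-z\rangle+W(x_n)+\frac{W(w_n)-W(x_n)}{\alpha_n}+t_n.$$
The sequence $\{b_n\}$ is bounded, because $\|w_n-x_n\|=O(\alpha_n)$.

Consider a subsequence with $\liminf_k(\tilde a_{n_k+1}-\tilde a_{n_k})\ge0$. By (4.8), $F(w_{n_k})\to0$, and so
$$\sum_i\omega_i\langle D_iw_{n_k}-D_iz,w_{n_k}-z\rangle\to0.$$
Lemma 4.4 gives $r_i(w_{n_k})\to r_i(z)$, hence also $r_i(x_{n_k})\to r_i(z)$. Each $Q_i$ is weakly closed and contains $A_ix_{n_k}-r_i(x_{n_k})$. By Lemma 4.6, every weak cluster point of $\{x_{n_k}\}$ lies in $Z$, and $\langle D_iz,x_{n_k}-z\rangle\to0$.

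Now (4.5) shows that the second and third terms of $b_{n_k}$ tend to zero. Since $z=P_Z(0)$, we also have $\limsup_k\langle-z,w_{n_k}-z\rangle\le0$. Thus $\limsup_kb_{n_k}\le0$. Lemma 2.5 gives $\tilde a_n\to0$, and therefore $x_n\to z$. □

**Remark 4.8.** Under the condition number hypothesis of Theorem 4.7, Lemma 4.6 gives $Z=\Omega$ whenever $\Omega\ne\emptyset$. Also, $Z\ne\emptyset$ whenever $\sum_id(A_ix,Q_i)\to\infty$ as $\|x\|\to\infty$. Indeed, choose $p_i$ with $A_ip_i\in Q_i$. Lemma 2.3 gives
$$\langle D_ix,x\rangle\ge\|D_ix\|^2-\|p_i\|\|D_ix\|,$$
so $\langle F(x),x\rangle>0$ on a large sphere. A continuous monotone map with this property has a zero, by the Minty–Browder theorem [12].

For one-point sets in finite dimensions, $Z\neq\emptyset$ for all condition numbers. Apply the same estimate on $\sum_i\operatorname{ran}A_i^*$ and use Brouwer's theorem.

### 4.3. Condition numbers above $1+\sqrt2$

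Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. The next proof uses the Hahn–Banach and Fourier scheme familiar from Cybenko's approximation theorem [9]. The additional difficulty is that only positive coefficients are available.

**Lemma 4.9.** *Let $\kappa>1$. Let $\Psi:\mathbb R^2\to\mathbb R^2$ be odd, positively homogeneous and $C^1$ off the origin, with $\langle\Psi'(c_0)h,h\rangle<0$ for some $c_0\ne0$ and some unit vector $h$. Let $d\ge2$, let $\mathbb B\subset\mathbb R^d$ be a closed ball, let $G:\mathbb B\to\mathbb R^d$ be continuous, and let $\varepsilon>0$. Then there are $\tau>0$ and a finite sum $X$ of copies of $\Phi$ and $\Psi$ in $\mathbb R^{d+1}$ such that*
$$X(\mathbb R^d)\subset\mathbb R^d,\qquad\sup_{\mathbb B}\|X-\tau G\|\le\tau\varepsilon.$$

*Proof.* Let $\pi$ be the orthogonal projection onto $\mathbb R^d$. Let $\mathcal C\subset C(\mathbb B,\mathbb R^d)$ be the closed convex cone generated by the maps $\pi Y|_{\mathbb B}$, where $Y$ is a copy of $\Phi$ or $\Psi$. We show that $\mathcal C$ is the whole space. By the Hahn–Banach theorem, it suffices to prove that an $\mathbb R^d$-valued measure $\mu$ which is nonnegative on $\mathcal C$ vanishes.

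Let $O:\mathbb R^d\to\mathbb R^2$ satisfy $OO^*=I$, and extend it by $Oe_{d+1}=0$. As $t\to\infty$, we have $t^{-1}O^*\Phi(Ox+te_1)\to O^*e_1$ uniformly on $\mathbb B$. Varying $O$ shows that $\mathcal C$ contains all constants, so $\mu$ annihilates them.

Next, uniformly for bounded $y$,
$$\Psi(y+tc_0)+\Psi(y-tc_0)=t\big[\Psi(c_0+y/t)-\Psi(c_0-y/t)\big]\to2\Psi'(c_0)y.$$
For a unit vector $v\in\mathbb R^d$, apply this to the copies formed with the linear map $x\mapsto\langle v,x\rangle h+x_{d+1}h^\perp$. Since $\langle\Psi'(c_0)h,h\rangle<0$, we find that $x\mapsto-\langle v,x\rangle v$ belongs to $\mathcal C$.

Fix $O:\mathbb R^d\to\mathbb R^2$ as above. Define a compactly supported $\mathbb R^2$-valued measure by $\nu(\varphi)=\mu(O^*\varphi(O\,\cdot))$. Then $\nu$ annihilates constants, and $\nu(\mathrm{id})\le0$. For every orthogonal $2\times2$ matrix $S$ and every $c$, the map $\Phi_S=S^*\Phi(S\,\cdot)$ satisfies
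$$\nu(\Phi_S(\cdot-c))\ge0.\tag{4.9}$$
The Haar average of $\Phi_S$ is homogeneous and commutes with all orthogonal maps. It therefore equals $\beta\,\mathrm{id}$, and $\beta>0$ because $\langle\Phi(y),y\rangle>0$ for $y\ne0$. The average of the left side of (4.9) is thus $\beta\nu(\mathrm{id})\le0$. By continuity in $S$, equality holds in (4.9) for all $S$ and $c$.

These equalities are convolution equations. Taking Fourier transforms and using Lemma 2.6, we get
$$\widehat\Phi(S\xi)\cdot S\widehat\nu(\xi)=0\qquad(\xi\ne0),$$
where the product is bilinear. Write $\widehat\Phi(\xi)=a(\xi)\xi+b(\xi)\xi^\perp$ and $\widehat\nu(\xi)=a_1(\xi)\xi+b_1(\xi)\xi^\perp$. If $\|\zeta\|=\|\xi\|$, both a rotation and a reflection send $\xi$ to $\zeta$. Hence
$$a(\zeta)a_1(\xi)\pm b(\zeta)b_1(\xi)=0$$
with both signs.

Neither of the homogeneous functions $a,b$ vanishes identically. Otherwise the Fourier transform of $\operatorname{div}\Phi$ or $\operatorname{curl}\Phi$ would be supported at $0$. That function would then be a polynomial, contrary to Lemma 2.4. Therefore $a_1=b_1=0$, which means that $O\widehat\mu(O^*\xi)=0$ for all $O$ and $\xi$. Any two vectors of $\mathbb R^d$ lie in the range of some $O^*$, so $\widehat\mu=0$.

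We can consequently approximate $G$ within $\varepsilon$ by $N^{-1}\sum_j\pi Y_j$, where $N$ is a positive integer and the copies $Y_j$ may repeat. Let $R$ be the reflection in $\mathbb R^d$. Each $RY_j(R\,\cdot)$ is again a copy, and $Y_j+RY_j(R\,\cdot)=2\pi Y_j$ on $\mathbb R^d$. Summing these pairs proves the lemma with $\tau=2N$. □

**Theorem 4.10.** *Let $\kappa>1+\sqrt2$, $d\ge2$ and $\varepsilon>0$. Let $G$ be a continuous vector field on a closed ball $\mathbb B\subset\mathbb R^d$. There are finitely many constraints $(A_i,\{b_i\})$, with $A_i:\mathbb R^{d+1}\to\mathbb R^2$ and $\kappa(A_i)=\kappa$, whose equally weighted displacement $F$ maps $\mathbb R^d$ into itself and satisfies*
$$\sup_{\mathbb B}\|\tau^{-1}F-G\|\le\varepsilon$$
*for some $\tau>0$.*

*Proof.* The equality case in the proof of Lemma 4.1 gives $\langle\Phi'(c)h,h\rangle=\frac12\Lambda(\kappa)\|Ay\|^2<0$. Apply Lemma 4.9 with $\Psi=\Phi$. □

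To deduce divergence, call a nonempty compact set $\mathcal T$ a *trap* for $F$ if $F$ is continuous and nowhere zero on $\mathcal T$, and
$$x-\lambda F(x)\in\operatorname{int}\mathcal T\qquad(x\in\mathcal T,\ 0<\lambda\le1).$$
Write points of $\mathbb R^3$ as $(y,t)\in\mathbb R^2\times\mathbb R$.

**Lemma 4.11.** (i) *Let $\mathcal T$ be a trap for $F$, and let $0<\lambda_0\le\lambda_n\le1$. There is $n_0$ such that every run with $w_{n_0}\in\mathcal T$ is bounded and does not converge.*

(ii) *Let $X$ be a vector field in $\mathbb R^3$, continuous near the annulus $\{a\le\|y\|\le b,\ t=0\}$, where $0<a<b$. On this annulus suppose that $\langle X,y^\perp\rangle\ne0$, and that $\langle X,y\rangle$ is negative for $\|y\|=a$ and positive for $\|y\|=b$. Let $\chi$ be continuous, with $t\chi(t)>0$ for $t\ne0$. Then, for some positive integer $k$ and all large $m$, the field $(X+k\chi(t)e_3)/m$ has a trap.*

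*Proof.* (i) The points $x-\lambda F(x)$, with $x\in\mathcal T$ and $\lambda_0\le\lambda\le1$, form a compact subset of $\operatorname{int}\mathcal T$. Also,
$$\|w_{n+1}-x_{n+1}\|\le\alpha_{n+1}\|x_{n+1}\|+\epsilon_{n+1}.$$
Hence, for $n$ beyond some $n_0$ independent of the run, $w_n\in\mathcal T$ implies $w_{n+1}\in\mathcal T$. Along such a run $w_n-x_n\to0$, while $\|x_{n+1}-w_n\|\ge\lambda_0\min_{\mathcal T}\|F\|>0$.

(ii) For small $\delta>0$, the three conditions persist on $\mathcal T=\{a\le\|y\|\le b,\ |t|\le\delta\}$. Adding $k\chi(t)e_3$ does not affect them. For large $k$, the field $Y=X+k\chi(t)e_3$ also satisfies $tY_3>0$ on the faces $|t|=\delta$. Thus $Y$ has no zero on $\mathcal T$ and has positive inner product with the outer normal on each of the four closed faces. By compactness, $x-sY(x)\in\operatorname{int}\mathcal T$ for all $x\in\mathcal T$ and all sufficiently small $s>0$, uniformly in $x$. □

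**Corollary 4.12.** *For every $\kappa>1+\sqrt2$ there is a finite family of affine constraints in $\mathbb R^3$, with condition numbers at most $\kappa$, having the following property. Use equal weights, any parameters with $0<\inf\lambda_n\le\sup\lambda_n\le1$, and either $\theta_n\equiv0$ or $\theta_n\equiv\hat\theta_n$. Then, for a nonempty open set of initial data, Algorithm 3.1 generates a bounded nonconvergent sequence.*

*Proof.* Apply Theorem 4.10 with
$$G(y)=(\|y\|^2-1)y+y^\perp,\qquad\|y\|\le2,\qquad\varepsilon=\tfrac14.$$
The sum $X$ of the displacements satisfies Lemma 4.11(ii) with $a=1/2$ and $b=2$. Add $k$ copies of the constraint $t=0$, whose displacement is $te_3$. Then add vacuous constraints until the average $F$ has a trap $\mathcal T$ and is $\frac12$-Lipschitz.

Let $n_0$ be given by Lemma 4.11(i). Without inertia, the map $\Pi:x_1\mapsto w_{n_0}$ is a bi-Lipschitz bijection of $\mathbb R^3$. The inertial terms are continuous and bounded by $\epsilon_n$. Thus in both cases $w_{n_0}=\Pi(x_1)+e(x_0,x_1)$, with $e$ bounded and continuous.

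Fix $x_0$ and $p\in\operatorname{int}\mathcal T$. Brouwer's theorem gives a solution of $x_1=\Pi^{-1}(p-e(x_0,x_1))$. Hence the open set of initial data with $w_{n_0}\in\operatorname{int}\mathcal T$ is nonempty. □

Equilibria exist in this example, by Remark 4.8. The constant $1+\sqrt2$ in Theorem 4.7 therefore cannot be increased, however small the relaxation is.

## 5. APPLICATIONS

### 5.1. Split Convex Minimization Problem with Multiple Output Sets

In [1, Section 5.4] the method is applied to convex minimization. This includes replacing $P_{Q_i}$ in (1.2) by the proximal mapping $T_i$ of a proper lower semicontinuous convex function. If $\kappa(A_i)=1$, then after normalization $D_i=A_i^*(I-T_i)A_i$. This map satisfies (4.1), because $I-T_i$ is firmly nonexpansive. Thus Theorem 4.2(i) remains valid for $\kappa=1$. For this class of problems, no larger condition number is safe.

**Theorem 5.1.** *If proximal mappings are allowed in place of the projections, the conclusions of Theorem 4.10 and Corollary 4.12 hold for every $\kappa>1$. Convex quadratic functions and indicator functions of affine sets suffice.*

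*Proof.* Let $A=\operatorname{diag}(1,\kappa)$, and let $R$ be symmetric with $0<R<I$. The map $v\mapsto v-R(v-b)$ is the proximal mapping of a convex quadratic with Hessian $R(I-R)^{-1}$. Hence every copy of $\Psi(x)=Ag(RAx)$ is an admissible displacement.

Put $u=(1,1)/\sqrt2$, $\rho=\rho(u)$, $y=Bu-\rho u\ne0$ and $k=y+\rho u$. By (2.1),
$$\langle k,y\rangle=\|y\|^2,\qquad\langle k,g'(u)y\rangle=-\|y\|^2/\rho.$$
For small $\eta>0$, the matrix $R=\eta\big(yy^{\mathsf T}/\|y\|^2+I-kk^{\mathsf T}/\|k\|^2\big)$ satisfies $0<R<I$ and $Rk=\eta y$. With $c_0=(RA)^{-1}u$ and $h=A^{-1}k$, we obtain
$$\langle\Psi'(c_0)h,h\rangle=-\eta\|y\|^2/\rho<0.$$
Lemma 4.9 applies, and the proof of Corollary 4.12 is unchanged. □

### 5.2. Other Self-Adaptive Step Sizes

One might try to remove the divergence by changing the step size formula. Consider the displacement
$$D(x)=\Gamma\big(\|r(x)\|,\|A^*r(x)\|\big)A^*r(x),\tag{5.1}$$
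with $D(x)=0$ when $r(x)=0$. This covers the capped rule $\Gamma(a,b)=\min\{\tau,a^2/b^2\}$. It also covers $\Gamma(a,b)=a^2/(b^2+\tau)$, the rule of [16] with a constant regularizing term.

**Theorem 5.2.** *Let $\Gamma:(0,\infty)^2\to(0,\infty)$ be continuous, with $t\Gamma(t,t)\to0$ as $t\downarrow0$. Suppose that $\Gamma$ is $C^1$ near a point $(a,b)$ where $\partial_2\Gamma\ne0$. Then there are finitely many constraints in $\mathbb R^3$ for which the equally weighted average of the displacements (5.1) has a trap.*

*Proof.* Put $\rho=b^2/a^2$, and let $A$ be the positive square root of
$$\begin{pmatrix}\rho&\beta\\\beta&1+\beta^2/\rho\end{pmatrix}.$$
At $r=ae_1$ we have $\|Ar\|=b$. The derivative there of $r\mapsto\Gamma(\|r\|,\|Ar\|)r$ is
$$N=\begin{pmatrix}\Gamma+a\partial_1\Gamma+b\partial_2\Gamma&a^2\beta\,\partial_2\Gamma/b\\0&\Gamma\end{pmatrix}.$$
For large $\beta$, the matrix $J=ANA$ is nonsymmetric and satisfies $\langle Jh,h\rangle<0$ for some unit vector $h$.

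If $O:\mathbb R^3\to\mathbb R^2$ and $OO^*=I$, the displacements of $(AO,\{ae_1\})$ and $(AO,\{-ae_1\})$ sum to $2O^*JOx+o(\|x\|)$. Consider their horizontal components on the plane $t=0$. The choices $O(y,t)=y_jh+th^\perp$, $j=1,2$, together contribute $2\langle Jh,h\rangle y$ to first order. The choices $O(y,t)=y$ and $O(y,t)=y^\perp$ together contribute $2(\operatorname{tr}J)y+b'y^\perp$, where $b'\ne0$.

Repeating the first group sufficiently often gives a sum $X$ with horizontal component
$$-a'y+b'y^\perp+o(\|y\|),\qquad a'>0.$$
Choose $\eta>0$ so small that $X$ is continuous near the disc $\|y\|\le2\eta$, $t=0$, and satisfies $\langle X,y\rangle<0$ and $\langle X,y^\perp\rangle\ne0$ at its nonzero points.

The constraint $\|y\|\le\eta$ has a continuous displacement. It is zero for $\|y\|\le\eta$ and a positive multiple of $y$ elsewhere. Add enough copies of it to make $\langle X,y\rangle>0$ for $\|y\|=2\eta$. Now apply Lemma 4.11(ii) with $\chi(t)=t\Gamma(|t|,|t|)$ and $\chi(0)=0$, adding copies of the constraint $t=0$ and vacuous constraints as before. □

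## 6. NUMERICAL EXAMPLES

Both examples are computed exactly. They use $A=\operatorname{diag}(1,\kappa)$, the two output sets $\{Ac\}$ and $\{-Ac\}$, equal weights, $\lambda_n=\lambda$ and $\theta_n=0$. Thus one quantity is measured twice, with different results. Here
$$F(x)=\tfrac12\big(\Phi(x-c)+\Phi(x+c)\big).$$
Since $\Phi$ is odd and injective, $Z=\{0\}$. A convergent run must therefore tend to $0$.

**Example 6.1.** Let $c=e_1$. The vertical axis is invariant, and
$$F(0,t)=\Big(0,\ \kappa^2t\,\frac{1+\kappa^2t^2}{1+\kappa^4t^2}\Big).$$
If $\lambda>2/\kappa^2$, then $|t_{n+1}|>|t_n|$ for large $n$ and small $t_n\ne0$. A run on this axis converges only if it hits $0$ exactly. Each step is a nonconstant rational function of $t_n$, so this happens for only countably many $t_1$. For instance, when $\kappa=2$ and $\lambda=4/5$, the map $I-\lambda F$ interchanges $(0,1/4)$ and $(0,-1/4)$.

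Thus the uniform bound $\lambda<\widehat\Lambda(\kappa)$ supplied by Theorem 4.7 cannot be increased for $\kappa\le\sqrt3$. It is within a factor of two of the best bound for the remaining $\kappa\le1+\sqrt2$.

TABLE 1. Bounds on the relaxation parameter

| $\kappa$ | $1$ | $\sqrt2$ | $\sqrt3$ | $2$ | $\sqrt5$ | $1+\sqrt2$ |
|---|---|---|---|---|---|---|
| Varying weights: exact threshold | $2$ | $1$ | $2/3$ | $7/16$ | $1/5$ | $0$ |
| Fixed weights: convergence below | $2$ | $1$ | $2/3$ | $7/16$ | $1/5$ | $3-2\sqrt2$ |
| Fixed weights: counterexample above | $2$ | $1$ | $2/3$ | $1/2$ | $2/5$ | $6-4\sqrt2$ |

**Example 6.2.** Let $\kappa=4$ and $c=(8,1)$. From (2.2),
$$F'(0)=\begin{pmatrix}11/20&-12/5\\3/5&-4/5\end{pmatrix}.$$
This matrix has trace $-1/4$ and determinant $1$. Both eigenvalues of $I-\lambda F'(0)$ therefore have squared modulus $1+\lambda/4+\lambda^2$. The unique equilibrium is repelling for every $\lambda>0$, so a run converges only if it hits $0$ exactly. When $\lambda\operatorname{Lip}(F)<1$, every step is injective, and the method converges only from $x_1=0$.

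## 7. CONCLUSION

For surjective operators, we determined exactly which bounds on condition numbers and relaxations make the averaged self-adaptive method forget its initial data on all split feasibility problems. For fixed weights and problems with an equilibrium, $1+\sqrt2$ is the largest condition number for which some constant relaxation always gives convergence. Above it, the averaged step can approximate arbitrary vector fields in the sense of Theorem 4.10.

One quantity remains undetermined. For fixed weights and $\sqrt3<\kappa\le1+\sqrt2$, we have located the optimal relaxation bound only between $\widehat\Lambda(\kappa)$ and $2/\kappa^2$.

## REFERENCES

[1] Alakoya, T. O.; Mewomo, O. T.; Gibali, A. Solving split inverse problems. *Carpathian J. Math.* **39** (2023), no. 3, 583–603.

[2] Bauschke, H. H.; Wang, C.; Wang, X.; Xu, J. On subgradient projectors. *SIAM J. Optim.* **25** (2015), 1064–1082.

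[3] Boţ, R. I.; Csetnek, E. R.; Meier, D. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. *Optim. Methods Softw.* **34** (2019), 489–514.

[4] Butnariu, D.; Censor, Y.; Gurfil, P.; Hadar, E. On the behavior of subgradient projections methods for convex feasibility problems in Euclidean spaces. *SIAM J. Optim.* **19** (2008), 786–807.

[5] Cegielski, A.; Reich, S.; Zalas, R. Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. *Optimization* **69** (2020), 605–636.

[6] Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8** (1994), 221–239.

[7] Censor, Y.; Zaknoon, M. Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018).

[8] Combettes, P. L. Inconsistent signal feasibility problems: least-squares solutions in a product space. *IEEE Trans. Signal Process.* **42** (1994), 2955–2966.

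[9] Cybenko, G. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* **2** (1989), 303–314.

[10] Hörmander, L. *The Analysis of Linear Partial Differential Operators I.* Second edition. Springer, Berlin, 1990.

[11] López, G.; Martín-Márquez, V.; Wang, F.; Xu, H. K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems* **28** (2012), 085004.

[12] Minty, G. J. On a "monotonicity" method for the solution of nonlinear equations in Banach spaces. *Proc. Natl. Acad. Sci. USA* **50** (1963), 1038–1041.

[13] Orabona, F.; D'Orazio, R. New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219 (2025).

[14] Orvieto, A.; Lacoste-Julien, S.; Loizou, N. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. *Adv. Neural Inf. Process. Syst.* **35** (2022).

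[15] Polyak, B. T. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* **9** (1969), no. 3, 14–29.

[16] Reich, S.; Tuyen, T. M.; Thuy, N. T. T.; Ha, M. T. N. A new self-adaptive algorithm for solving the split common fixed point problem with multiple output sets in Hilbert spaces. *Numer. Algorithms* **89** (2022), 1031–1047.

[17] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.
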